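\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem*{theorem*}{Theorem}

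\title{Amenable lifts: error bounds beyond facially exposed cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amenability is the property of a convex cone which guarantees a Lipschitzian error bound once facial reduction has been completed. We ask which cones acquire it when extra variables are allowed, that is, which cones are linear images of amenable cones. We characterize the pointed cones having a semialgebraic amenable lift by means of \emph{regular scales}, which are nested families of cones that satisfy the error bound only up to a margin. With this criterion we prove that the copositive and the completely positive cones have amenable lifts in every dimension, although from order five on they are neither facially exposed nor spectrahedral shadows. In the opposite direction, we construct a nice semialgebraic cone that is not a linear image of any amenable cone, semialgebraic or not.

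\noindent\textbf{Keywords:} error bounds, amenable cones, lifts, copositive cone, completely positive cone, nice cones.
\end{abstract}

\section{Introduction}
Let $\K$ be a closed convex cone in a Euclidean space, let $\mathcal L$ be a subspace and let $a$ be a vector. Our subject is the feasibility problem
\begin{equation}
\text{find}\quad x\in(\mathcal L+a)\cap\K. \tag{Feas}\label{eq:feas}
\end{equation}
An error bound estimates the distance to the solution set of \eqref{eq:feas} from the distances to $\K$ and to $\mathcal L+a$. Louren\c{c}o \cite{L21} showed how to obtain such bounds without constraint qualifications, extending a theorem of Sturm \cite{St00} on semidefinite systems. His hypothesis is that $\K$ be \emph{amenable}: each face $\F$ of $\K$ admits a constant $\kappa$ with
\begin{equation}\label{eq:am}
\dist(x,\F)\le\kappa\dist(x,\K),\qquad\forall x\in\spn\F .
\end{equation}
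Amenable cones are nice, so they also support the exact duality theory based on facial reduction \cite{Pa13}. Symmetric cones \cite{L21}, spectrahedral cones \cite{LRS22} and hyperbolicity cones \cite{LRS24} are amenable. The error bound machinery was later extended to other cones \cite{LLP23}, but its last step is then no longer Lipschitzian.

Two central cones of conic optimization lie outside this class. They are the \emph{copositive cone} and its dual, the \emph{completely positive cone}:
\[
\COP^n=\{Q\in\Sym^n\mid u^\top Qu\ge0,\ \forall u\in\R^n_+\},\qquad
\CP^n=\cone\{vv^\top\mid v\in\R^n_+\}.
\]
These give exact convex formulations of nonconvex and mixed-binary quadratic programs \cite{Bu09}. Amenable cones are facially exposed, and this already fails for $\COP^n$ when $n\ge2$ \cite{Di11} and for $\CP^n$ when $n\ge5$ \cite{Zh18}; see also \cite{Ni26}.

The cone in a model can be changed, however. A \emph{lift} of $\K$ is a closed convex cone $\D$ in some finite dimensional space, together with a linear map $\pi$ such that $\pi(\D)=\K$; cf.\ \cite{GPT13}. Every problem over $\K$ is also a problem over $\D$. The reach of the theory of amenable cones is therefore decided by the following question.
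\begin{center}
\emph{Which convex cones have an amenable lift?}
\end{center}
Spectrahedral shadows do. But Scheiderer \cite{Sc18} showed that there are convex semialgebraic sets with no spectrahedral lift, and a recent preprint \cite{OA26} finds such sets even among hyperbolicity cones. For the two cones above, the spectrahedral route is closed by the following result.

\begin{theorem*}[Bodirsky, Kummer and Thom \cite{BKT}]
For $n\ge5$, the cone $\COP^n$ is not a spectrahedral shadow. By duality, neither is $\CP^n$.
\end{theorem*}

To our knowledge, no amenable lift of these cones was known. Nor was it known whether the gap between nice and amenable cones, raised in \cite[Remark 14]{L21} and established in \cite{LRS22}, can always be closed by adding variables.

\subsection{The results of this paper}
\begin{enumerate}
\item We introduce \emph{regular scales} (Definition \ref{def:scale}). These are increasing families of cones in which a point close to one cone only has to be repaired inside a slightly larger one. We prove that the margin can be removed: there is an amenable cone between the two ends of any regular scale (Theorem \ref{thm:sandwich}). This gives a necessary and sufficient condition for the existence of a semialgebraic amenable lift (Theorem \ref{thm:char}).
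\item We prove that \emph{$\COP^n$ and $\CP^n$ have semialgebraic amenable lifts for every $n$} (Theorems \ref{thm:cop} and \ref{thm:cp}). Thus all copositive programs of order $n$ can be written over a single cone for which redundant linear equations suffice to restore a Lipschitzian error bound and strong duality. The same holds for completely positive programs (Corollary \ref{cor:eb}).
\item We construct a \emph{nice semialgebraic cone of $5\times5$ matrices with no amenable lift} (Theorem \ref{thm:nice}). No tameness is assumed of the lift. In larger dimensions, the construction also rules out the H\"olderian relaxation of \eqref{eq:am} suggested in \cite[Section 5]{L21}, for any exponent fixed in advance.
\end{enumerate}

The closest precedent for Theorem \ref{thm:sandwich} is due to Louren\c{c}o, Roshchina and Saunderson \cite{LRS25}. They use strictly convex constraints to approximate a convex set while keeping one face and turning the proper faces outside it into extreme points. We have to keep continuous families of faces and to create the error bound at all of them. We verify the bound by exhibiting a relaxation whose interior meets the face, as is done for hyperbolicity cones in \cite{LRS24}. Theorem \ref{thm:nice} uses Scheiderer's idea \cite{Sc18} of examining a section of the lift at a generic point.

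Section \ref{sec:prel} collects background. Section \ref{sec:scales} treats regular scales, and Section \ref{sec:cop} applies them to $\COP^n$ and $\CP^n$. The nice cone is built in Section \ref{sec:nice}, with one analytic lemma deferred to Appendix \ref{app}. Section \ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prel}

\subsection{Basic definitions and known facts}
We write $\K^*$ for the dual cone, $\ri$ for the relative interior and $\cone$ for the convex conic hull. A closed convex cone $\K$ is \emph{nice} if $\F^*=\K^*+\F^\perp$ for each face $\F$. A pointed cone is \emph{strictly convex} if its nonzero proper faces are rays.

\begin{proposition}[{\cite[Propositions 9, 11, 13, 33]{L21}, \cite[Proposition 3.4]{LRS22}}]\label{prop:known}
Polyhedral cones, positive semidefinite cones and strictly convex cones are amenable. Finite products and finite intersections of amenable cones are amenable. Amenable cones are nice.
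\end{proposition}

In particular, allowing linear sections in the definition of an amenable lift would add nothing. Note also that in a pointed cone, \eqref{eq:am} holds for every face of dimension at most one. Indeed, if $x\ne0$ spans the face, then $\dist(-x,\K)>0$.

\subsection{Spectrahedral cones}
The space $\Sym^N$ of symmetric matrices carries the Frobenius norm, and $\Sym^N_+$ is the positive semidefinite cone. Here a \emph{spectrahedral cone} is a set $\Sp=\E\cap\Sym^N_+$, where $\E\subseteq\Sym^N$ is a subspace. Finite systems of matrix inequalities are put in this form using block diagonal matrices. For a subspace $U\subseteq\R^N$ and for $x\in\Sp$, let
\[
W_U=\{y\in\E\mid\ran y\subseteq U\},\qquad W_x=W_{\ran x}.
\]
Thus $W_x$ is the span of the smallest face of $\Sp$ containing $x$. If $\kappa$ exceeds the reciprocals of the positive eigenvalues of $x$ and $\delta>0$, then
\begin{equation}\label{eq:psd}
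y\in W_x,\ \dist(y,\Sp)\le\delta\quad\Longrightarrow\quad y+\kappa\delta x\in\Sp,\ \ \ran(y+\kappa\delta x)=\ran x .
\end{equation}

\subsection{Semialgebraic sets}
Sets defined by first order formulas from semialgebraic sets are semialgebraic \cite{BCR}. We use this freely, along with two standard consequences of the theory.

\begin{lemma}\label{lem:closed}
Let $P\neq\emptyset$ and $Z\subseteq P\times\R^d$ be semialgebraic, and suppose that the fibers of $Z$ over $P$ are closed. There is a semialgebraic set $V$, open in $P$, such that $\dim(P\setminus V)<\dim P$ and $Z\cap(V\times\R^d)$ is closed in $V\times\R^d$.
\end{lemma}
\begin{proof}
By Hardt's theorem \cite[Theorem 9.3.2]{BCR}, $P$ has a finite semialgebraic partition such that the pair $(P\times\R^d,Z)$ is topologically trivial over each piece $P_i$. So $Z$ is closed over each $P_i$. Let $V$ be the union of the interiors of the $P_i$ relative to $P$. Then $P\setminus V$ is covered by the sets $\overline{P_i}\setminus P_i$, whose dimensions are less than $\dim P$ \cite[Proposition 2.8.13]{BCR}.
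\end{proof}

\begin{lemma}\label{lem:exp}
Let $g:P\times(0,1/2]\to(0,\infty)$ be bounded and semialgebraic. There is a positive integer $L$ such that $\lim_{t\downarrow0}g(y,t)/t^L=\infty$ for every $y\in P$.
\end{lemma}
\begin{proof}
The graph of $g(y,\cdot)$ has empty interior. Hence it lies in the zero set of a nonzero polynomial $p_y(t,g)$, whose degree is at most some $d$ independent of $y$. Since $g>0$, we may divide by a power of $g$ and assume $p_y(t,0)\not\equiv0$. Then $|p_y(t,0)|=O(g(y,t))$, so $L=d+1$ works.
\end{proof}

\section{Regular scales and amenable lifts}\label{sec:scales}

\subsection{Regular scales}
\begin{definition}\label{def:scale}
A \emph{scale} in a spectrahedral cone $\Sp$ is an increasing family $(\C_\lambda)_{1\le\lambda\le2}$ of closed convex cones contained in $\Sp$ such that $\{(\lambda,x)\mid x\in\C_\lambda\}$ is semialgebraic. It is \emph{regular} if for all $\lambda<\mu$ and all $x\in\C_\lambda$ there is $\kappa>0$ such that
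\begin{equation}\label{eq:reg}
y+\kappa\dist(y,\C_\lambda)\,x\in\C_\mu,\qquad\forall y\in W_x .
\end{equation}
\end{definition}

The constant may depend on $\lambda$, $\mu$ and $x$ in any way. Condition \eqref{eq:reg} is equivalent to the following two conditions together.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} $x$ is an interior point of $\C_\mu\cap W_x$ relative to $W_x$.
\item\label{R2} There is $\kappa'$ with $\dist(y,\C_\mu\cap W_x)\le\kappa'\dist(y,\C_\lambda)$ for all $y\in W_x$.
\end{enumerate}
Indeed, \eqref{eq:reg} gives \ref{R2} with $\kappa'=\kappa\|x\|$, and it gives $x+y\in\C_\mu$ for $y\in W_x$ with $\|y\|\le1/\kappa$. Conversely, \ref{R2} writes $y$ as an element of $\C_\mu\cap W_x$ plus an error $h\in W_x$, and \ref{R1} gives $h+c\|h\|x\in\C_\mu$ for a fixed $c$.

We first show that a regular scale leaves room to remove all flat pieces of the boundary that do not come from $\Sp$.

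\begin{lemma}[Rounding]\label{lem:round}
Let $(\C_\lambda)$ be a regular scale and let $\theta<\mu$. There is a closed convex semialgebraic cone $\mathcal R$ with $\C_\theta\subseteq\mathcal R\subseteq\C_\mu$ and the following property. If $x$ is the sum of two linearly independent elements of $\mathcal R$, then $x$ is an interior point of $\mathcal R\cap W_x$ relative to $W_x$.
\end{lemma}
\begin{proof}
We may assume $\C_\theta\ne\{0\}$. Let $B_\lambda=\{x\in\C_\lambda\mid\tr x=1\}$ and let $T$ be the closure of
\[
\Big\{(x,t)\ \Big|\ x\in B_\lambda\text{ and }t\ge\frac{\lambda-\theta}{\mu-\lambda}\text{ for some }\lambda\in[\theta,\mu)\Big\}.
\]
The set $\conv T$ is closed. To see this, write the terms of a convergent sequence as convex combinations of a fixed number of points of $T$, and pass to a subsequence along which the weights converge. Points whose weights have a positive limit stay bounded. The others contribute nothing to $x$ in the limit, and a nonnegative amount to $t$.

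So $\conv T$ is the epigraph of a closed convex semialgebraic function $\Phi\ge0$. This function vanishes on $B_\theta$, and its domain is $\Omega=\bigcup_{\lambda<\mu}B_\lambda$. Let $\mathcal R$ be the cone over the compact convex set
\[
\{x\in\Omega\mid\Phi(x)+\|x\|^2\le1\}.
\]
As $\|x\|\le\tr x$ on $\Sp$, we have $\C_\theta\subseteq\mathcal R\subseteq\C_\mu$.

Let $x$ be as in the statement, with $\tr x=1$. Strict convexity gives $\Phi(x)+\|x\|^2<1$. By \ref{R1}, $\Phi$ is finite near $x$ in the affine space $\{y\in W_x\mid\tr y=1\}$. Its restriction to that space is therefore continuous at $x$, and the claim follows.
\end{proof}

\subsection{Removing the margin}
\begin{theorem}[Sandwich theorem]\label{thm:sandwich}
For every regular scale $(\C_\lambda)$ there is a semialgebraic amenable cone $\D$ with $\C_1\subseteq\D\subseteq\C_2$. Moreover, each face of $\D$ of dimension at least two has the form $\D\cap W_U$.
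\end{theorem}

We will attach constraints to every subspace $U$, chosen so as to give an error bound on $W_U$. The difficulty is that the constraints of one subspace may spoil the bound at another. To prevent this, the subspaces are processed in finitely many rounds at decreasing levels of the scale. Constraints from earlier rounds are then redundant on $W_U$. The remaining ones have a common point of strict feasibility there.

\begin{proof}
Dual cones are taken in $\E$. For $k\ge1$ put $\lambda_k=1+1/k$, choose $\theta_k\in(\lambda_{k+1},\lambda_k)$, and use Lemma \ref{lem:round} to choose $\mathcal R_k$ with
\[
\C_{\theta_k}\subseteq\mathcal R_k\subseteq\C_{\lambda_k}.
\]
Let $\mathcal U$ be the set of all subspaces of $\R^N$. Identifying subspaces with orthogonal projectors makes $\mathcal U$ a compact semialgebraic set on which $\dim U$ is locally constant.

\medskip\noindent\emph{Step 1: the functionals attached to a subspace.}
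Call $U\in\mathcal U$ \emph{$k$-good} if it is the range of an element of $\C_{\lambda_{k+1}}$. In that case, by \ref{R2}, there is a least $\kappa_k(U)\ge0$ such that
\[
\dist(y,\mathcal R_k\cap W_U)\le\kappa_k(U)\dist(y,\C_{\lambda_{k+1}}),\qquad\forall y\in W_U .
\]
For $k$-good $U$, let $\mathcal A_k(U)$ be the set of unit vectors $f\in\C_{\lambda_{k+1}}^*$ that are nonnegative on $\mathcal R_k\cap W_U$ and whose restriction to $W_U$ has norm at least $1/(1+\kappa_k(U))$. For all other $U$, let $\mathcal A_k(U)$ be the set of all unit vectors of $\C_{\lambda_{k+1}}^*$. These sets are compact and, for fixed $k$, form a semialgebraic family. We claim that
\begin{equation}\label{eq:P}
\left.\begin{array}{l}y\in\Sp,\quad\ran y=U,\\ \ip fy\ge0\ \ \forall f\in\mathcal A_k(U)\end{array}\right\}
\quad\Longrightarrow\quad U\text{ is $k$-good and }y\in\mathcal R_k .
\end{equation}
If $U$ were not $k$-good, the hypothesis would give $y\in\C_{\lambda_{k+1}}$, which makes $U$ $k$-good. Next suppose $y\notin\mathcal R_k$. There is a linear functional $\ell$ of norm one on $W_U$ that is nonnegative on $\mathcal R_k\cap W_U$ and negative at $y$. On $W_U$, the functional $-\ell$ is dominated by the sublinear function $\kappa_k(U)\dist(\cdot,\C_{\lambda_{k+1}})$. The Hahn--Banach theorem extends $\ell$ to some $f\in\C^*_{\lambda_{k+1}}$ with $\|f\|\le\kappa_k(U)$. Then $f/\|f\|$ belongs to $\mathcal A_k(U)$ and is negative at $y$. This proves \eqref{eq:P}.

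\medskip\noindent\emph{Step 2: the rounds.}
Put $\mathcal U_1=\mathcal U$. Given a nonempty semialgebraic set $\mathcal U_k\subseteq\mathcal U$, let $P_k$ consist of the subspaces of largest dimension in $\mathcal U_k$. Apply Lemma \ref{lem:closed} to $\{(U,f)\mid U\in P_k,\ f\in\mathcal A_k(U)\}$, call the resulting set $\mathcal V_k$, and put $\mathcal U_{k+1}=\mathcal U_k\setminus\mathcal V_k$. Each round either exhausts $P_k$ or lowers its dimension as a semialgebraic set. So the process stops, and it yields a partition $\mathcal U=\mathcal V_1\cup\dots\cup\mathcal V_p$ with these properties:
\begin{enumerate}[label=$(\alph*)$]
\item if $U\in\mathcal V_k$ and $U'\in\mathcal U_k=\bigcup_{j\ge k}\mathcal V_j$, then $\dim U'\le\dim U$;
\item $\mathcal V_k$ is open in $\mathcal U_k$, and $U\mapsto\mathcal A_k(U)$ has closed graph over $\mathcal V_k$.
\end{enumerate}

\medskip\noindent\emph{Step 3: the cone.}
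Let $e_U(y)$ be the inner product of $y$ with the orthogonal projector onto $U^\perp$, and let $r(y)=2\tr y-\|y\|$. For $U\in\mathcal U$ and $f,y\in\E$, define
\[
\varphi_{U,f}(y)=\ip fy+\min_{0\le t\le1}\big((1-t)^2e_U(y)+t^2r(y)\big).
\]
This is jointly continuous in $(U,f,y)$, and it is concave and positively homogeneous in $y$. On $\Sp$ we have $e_U\ge0$ and $r\ge0$. Hence $\varphi_{U,f}(y)\ge\ip fy$ on $\Sp$, with equality on $\Sp\cap W_U$.

Suppose that $y\in\Sp$ and $e_U(y)>0$. Then the minimum is attained at some $t>0$. If $y=y'+y''$ with $y',y''$ linearly independent, then $r(y)>r(y')+r(y'')$, and therefore
\begin{equation}\label{eq:strict}
\varphi_{U,f}(y)>\varphi_{U,f}(y')+\varphi_{U,f}(y'').
\end{equation}
Define
\[
\D=\{y\in\C_2\mid\varphi_{U,f}(y)\ge0\text{ for all }k\le p,\ U\in\mathcal V_k,\ f\in\mathcal A_k(U)\}.
\]
This is a pointed closed convex semialgebraic cone. It contains $\C_1$, because every $f$ that occurs lies in $\C_1^*$.

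\medskip\noindent\emph{Step 4: a point of strict feasibility.}
Let $\G$ be a face of $\D$ with $\dim\G\ge2$. Pick $x\in\ri\G$, let $U=\ran x$, and let $k$ be the index with $U\in\mathcal V_k$. All points of $\ri\G$ have range $U$, and $\G\subseteq W_U$. Write $x=x'+x''$ with linearly independent $x',x''\in\ri\G$. By \eqref{eq:P}, $U$ is $k$-good and $x',x''\in\mathcal R_k$. So $x$ is interior to $\mathcal R_k\cap W_U$ relative to $W_U$.

Let $\mathcal T$ be the closure of
\[
\{(U',f)\mid j\ge k,\ U'\in\mathcal V_j,\ f\in\mathcal A_j(U')\}.
\]
It is compact, and $\varphi_{U',f}\ge0$ on $\D$ for all $(U',f)\in\mathcal T$. We claim that $\varphi_{U',f}(x)>0$ for all these pairs.

If $U'\ne U$, then $U\not\subseteq U'$ by $(a)$. So $e_{U'}(x)>0$, and the claim follows from \eqref{eq:strict}. If $U'=U$, then $(b)$ gives $f\in\mathcal A_k(U)$. Thus $f$ is nonnegative on $\mathcal R_k\cap W_U$ and does not vanish identically on $W_U$, so it is positive at the interior point $x$.

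By compactness there is $\rho>0$ such that
\begin{equation}\label{eq:ball}
\varphi_{U',f}(x+h)\ge0\qquad\text{whenever }(U',f)\in\mathcal T,\ h\in\E,\ \|h\|\le\rho .
\end{equation}

\medskip\noindent\emph{Step 5: the error bound.}
Fix $\kappa\ge1/\rho$ large enough for \eqref{eq:psd}. Let $y\in W_U$ with $\delta=\dist(y,\D)>0$, and put $z=y+\kappa\delta x$. Write $y=d+h$ with $d\in\D$ and $\|h\|=\delta$. Then
\[
z=d+\kappa\delta\big(x+h/(\kappa\delta)\big),
\]
so \eqref{eq:ball} and concavity show that $z$ satisfies all constraints of the rounds $j\ge k$. By \eqref{eq:psd}, $z\in\Sp$ and $\ran z=U$. Now \eqref{eq:P} gives $z\in\mathcal R_k\subseteq\C_{\lambda_k}$. Hence $z\in\C_2$, and $z\in\C_{\lambda_{j+1}}$ for every $j<k$. It follows that $z$ satisfies the constraints of the earlier rounds as well. We have shown that
\[
y+\kappa\dist(y,\D)\,x\in\D\cap W_U,\qquad\forall y\in W_U .
\]
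In particular, $x$ is interior to $\D\cap W_U$ relative to $W_U$. Since $\G$ is a face containing $x$, we get $\G=\D\cap W_U$, and \eqref{eq:am} holds for $\G$ with constant $\kappa\|x\|$. Faces of dimension at most one satisfy \eqref{eq:am} because $\D$ is pointed.
\end{proof}

\subsection{A criterion for amenable lifts}
\begin{theorem}[Characterization]\label{thm:char}
A pointed closed convex cone $\K$ has a semialgebraic amenable lift if and only if there are a regular scale $(\C_\lambda)$ and a linear map $\pi$ with $\pi(\C_1)=\pi(\C_2)=\K$.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem \ref{thm:sandwich}. For necessity, note that the lineality space of a lift of $\K$ is mapped to zero. Intersecting with its orthogonal complement, we may take the lift to be pointed. Since linear maps can be composed, it is enough to treat the case where $\K\subseteq\R^N$ is itself pointed, amenable and semialgebraic.

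Choose $e$ such that the closed unit ball around $e$ lies in $\K^*$. Let $\pi(Y)=Ye$ and
\[
\C_\lambda=\{Y\in\Sym^N_+\mid Y(e+w)\in\K\text{ whenever }\|w\|\le1/\lambda\}.
\]
For $v\in\K\setminus\{0\}$ we have $vv^\top\in\C_1$ and $\ip ve>0$. So $\pi(\C_\lambda)=\K$ for all $\lambda$.

Let $\lambda<\mu$ and $X\in\C_\lambda$, and let $\F$ be the face of $\K$ with $Xe\in\ri\F$. For $\|w\|\le1/\lambda$, both points $X(e\pm w)$ lie in $\K$ and hence in $\F$. Thus $\ran X\subseteq\spn\F$, and
\[
X(e+w)\in(1-\lambda/\mu)Xe+\F\qquad\text{for }\|w\|\le1/\mu .
\]
Let $Y\in W_X$ and $\delta=\dist(Y,\C_\lambda)$. For $\|w\|\le1/\mu$, the point $Y(e+w)$ lies in $\spn\F$ and is within $(\|e\|+1)\delta$ of $\K$. By amenability it is within $O(\delta)$ of $\F$, uniformly in $w$. Since $Xe\in\ri\F$, we obtain $(Y+\kappa\delta X)(e+w)\in\F$ for some $\kappa$ independent of $Y$ and $w$. Together with \eqref{eq:psd}, this proves \eqref{eq:reg}.
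\end{proof}

\section{The copositive and completely positive cones}\label{sec:cop}

\subsection{The copositive cone}
Let $a\ge0$ be a zero of a copositive form $Q$, with support $I$. Then the principal submatrix $Q_{II}$ is positive semidefinite and $Qa\ge0$. Such conditions govern the local structure of $\COP^n$; see Dickinson and Hildebrand \cite{DH16}. We add variables that record them in a spectrahedral cone.

\begin{theorem}\label{thm:cop}
For every $n$, the cone $\COP^n$ has a semialgebraic amenable lift.
\end{theorem}
\begin{proof}
The variables are $y=(Q,s,(\tau_I,N_I)_I)$. Here $Q\in\Sym^n$, $s\in\R$, the index $I$ runs over the nonempty subsets of $\{1,\dots,n\}$, $\tau_I\in\R$ and $N_I\in\R^{I\times I^c}$. Let $\Sp$ be the spectrahedral cone defined by
\begin{equation}\label{eq:block}
s\ge0,\quad\tau_I\ge0,\quad N_I\ge0\text{ entrywise},\quad
\begin{pmatrix}Q_{II}+\tau_I\,\mathrm{Id}&Q_{II^c}-N_I\\(Q_{II^c}-N_I)^\top&s\,\mathrm{Id}\end{pmatrix}\succeq0 .
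\end{equation}
These blocks determine $y$, so we identify $y$ with the block diagonal matrix they form. Let $\pi(y)=Q$, and let $\C_\lambda$ consist of the $y\in\Sp$ such that
\begin{equation}\label{eq:copscale}
u^\top Qu\ge\lambda^{-1}\tau_I\big(\min_{i\in I}u_i\big)^2\qquad\text{for all $I$ and all $u\in\R^I_+$}.
\end{equation}
This is a scale, and $\pi(\C_2)\subseteq\COP^n$.

\medskip\noindent\emph{Every copositive $Q$ lies in $\pi(\C_1)$.}
Put $\tau_I=\max(0,-\lambda_{\min}(Q_{II}))$ and $H=Q_{II}+\tau_I\,\mathrm{Id}\succeq0$. Let $h$ be a unit eigenvector for $\lambda_{\min}(Q_{II})$. For $u\in\R^I_+$, both vectors $u\pm(\min_{i\in I}u_i)h$ are nonnegative. Averaging the values of $Q$ at them gives \eqref{eq:copscale} with $\lambda=1$.

Let $b$ be the column of $Q_{II^c}$ with index $l$. Copositivity gives
\[
\ip bu\ge-\sqrt{Q_{ll}\,u^\top Qu}\ge-\sqrt{Q_{ll}}\,\|H^{1/2}u\|,\qquad\forall u\in\R^I_+ .
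\]
By separation, $b\in\R^I_++\{H^{1/2}g\mid\|g\|\le\sqrt{Q_{ll}}\}$. So $Q_{II^c}=N_I+H^{1/2}G$ for some $N_I\ge0$ and some matrix $G$. Then \eqref{eq:block} holds for all large $s$.

\medskip\noindent\emph{The scale is regular.}
Let $\lambda<\mu$ and $x\in\C_\lambda$, and mark the components of $x$ by a superscript $\circ$. Let $y\in W_x$ and $\delta=\dist(y,\C_\lambda)>0$. By \eqref{eq:psd}, after adding a fixed multiple of $\delta x$ we may assume that $y\in\Sp\cap W_x$ and $\dist(y,\C_\lambda)\le\delta$.

Fix a set $J$ and $j\in J$. On the polyhedral cone $P=\{u\in\R^J_+\mid u_j=\min_{i\in J}u_i\}$, consider the quadratic forms
\[
q(u)=u^\top Qu-\mu^{-1}\tau_Ju_j^2,\qquad q^\circ(u)=u^\top Q^\circ u-\mu^{-1}\tau_J^\circ u_j^2 .
\]
There are finitely many pairs $(J,j)$. So it suffices to find $\kappa$, independent of $y$, with $q+\kappa\delta q^\circ\ge0$ on $P$. We know that $q^\circ\ge0$ on $P$, and that $q(u)\ge-c\delta\|u\|^2$ on $P$ for some $c$ depending only on $n$.

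Let $a\in P\setminus\{0\}$ be a zero of $q^\circ$, with support $I$. If $I=J$, then
\[
0=q^\circ(a)\ge(\lambda^{-1}-\mu^{-1})\tau^\circ_Ja_j^2
\]
forces $\tau^\circ_J=0$. This is where the margin is used. If $I\ne J$, then $a_j=0$, so $a^\top Q^\circ a=0$, and \eqref{eq:copscale} forces $\tau_I^\circ=0$. In both cases $\tau_I^\circ=0$ and $a^\top Q^\circ a=0$. Thus $(a_I,0)$ is in the kernel of the matrix in \eqref{eq:block} at $x$. Since $y\in W_x$, we conclude that
\[
\tau_I=0,\qquad\tau_Ja_j=0,\qquad(Qa)_I=0,\qquad(Qa)_{I^c}=N_I^\top a_I\ge0 .
\]
The same relations hold for $x$. Consequently,
\begin{equation}\label{eq:mono}
q(u+a)\ge q(u)\quad\text{and}\quad q^\circ(u+a)\ge q^\circ(u),\qquad\forall u\in P .
\end{equation}

Now take any $v\in P$. If the smallest face of $P$ containing $v$ contains a nonzero zero of $q^\circ$, subtract from $v$ the largest multiple of that zero that keeps the point in $P$. This lowers the dimension of the face. Repeating, we reach a point $u$ in a face of $P$ on which $q^\circ$ vanishes only at the origin. There are finitely many such faces, so $q^\circ(u)\ge c'\|u\|^2$ for some $c'>0$ independent of $v$ and $y$. By \eqref{eq:mono},
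\[
q(v)\ge q(u)\ge-c\delta\|u\|^2\ge-(c/c')\delta\,q^\circ(u)\ge-(c/c')\delta\,q^\circ(v).
\]
So the scale is regular, and Theorem \ref{thm:sandwich} gives the lift.
\end{proof}

\subsection{The completely positive cone}
Dualizing a lift produces a section, so this case needs its own construction. We split the orthant according to the order of the coordinates. On each piece we add weighted second moments, which measure errors relative to the size of each coordinate.

For $1\le\lambda\le2$ let
\[
T_\lambda=\{v\in\R^n_+\mid v_{i+1}\le\lambda v_i\text{ for all }i<n\}.
\]
Write $v_{\ge i}=(v_i,\dots,v_n)$, and for $v\in T_2$ put
\[
M_i(v)=\frac{v_1}{v_i}\,v_{\ge i}v_{\ge i}^\top,\qquad\text{with }M_i(v)=0\text{ if }v_i=0 .
\]
On $T_2$ we have $\|v_{\ge i}\|=O(v_i)$. So $M_i$ is continuous, homogeneous of degree two and of size $O(v_1v_i)$. Also, $M_1(v)=vv^\top$. For a finite list $V$ of vectors, let $M_i(V)=\sum_{v\in V}M_i(v)$.

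Let $\Sp=\prod_{i=1}^n\Sym_+^{n-i+1}$. Define $\C_\lambda$ as the set of tuples $(Y_1,\dots,Y_n)$ for which some finite list $V$ in $T_\lambda$ satisfies
\begin{equation}\label{eq:cpscale}
Y_1=M_1(V),\qquad\lambda^{-1}M_i(V)\preceq Y_i\preceq\lambda M_i(V)\quad(i\ge2).
\end{equation}
We then say that $V$ \emph{represents} $Y$. The tuples $(M_i(V))_i$ form a closed convex cone, since it is generated by the compact set obtained from the vectors with $v_1=1$. In \eqref{eq:cpscale} they are bounded in terms of $Y$, so $\C_\lambda$ is a closed convex cone too. Carath\'eodory's theorem bounds the length of $V$, so the family is semialgebraic. Thus $(\C_\lambda)$ is a scale.

\begin{proposition}\label{prop:cp}
The scale defined by \eqref{eq:cpscale} is regular.
\end{proposition}
\begin{proof}
Let $\lambda<\mu$, and let $X\in\C_\lambda\setminus\{0\}$ be represented by $V^\circ$. Put $A=\spn V^\circ$ and $A_i=\{v_{\ge i}\mid v\in A\}$. Both $X_i$ and $M_i(V^\circ)$ have range $A_i$. So $W_X$ consists of the tuples $Z$ with $\ran Z_i\subseteq A_i$ for all $i$.

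\medskip\noindent\emph{Proof of \ref{R1}.}
Supports of vectors in $T_\lambda$ are initial segments. Let $v^0\in V^\circ$ have the largest support. Then $T_\mu$ contains a neighbourhood of $v^0$ in $A$.

Fix a small $t>0$. If $Z\in W_X$ is close enough to $X$, then $Z_1-(1-t)X_1$ is positive semidefinite and of norm $O(t)$. Write it as $\sum_{l=1}^nu_lu_l^\top$ with $u_l\in A$ and $\|u_l\|=O(\sqrt t)$. Form a list $V$ from $V^\circ$ by replacing $v^0$ with the $2n$ vectors
\[
(2n)^{-1/2}\big(\sqrt{1-t}\,v^0\pm\sqrt n\,u_l\big)
\]
and multiplying the other vectors by $\sqrt{1-t}$. For small $t$, this list lies in $A\cap T_\mu$, it satisfies $M_1(V)=Z_1$, and each $M_i(V)$ is as close to $M_i(V^\circ)$ as we like. The inequalities $\mu^{-1}M_i(V^\circ)\preceq X_i\preceq\mu M_i(V^\circ)$ are strict on $A_i$, so they persist for $V$ and $Z$. Hence $Z\in\C_\mu$.

\medskip\noindent\emph{Proof of \ref{R2}.}
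Identify $\R^i$ with the span of the first $i$ unit vectors. Choose $b_i\in\R^i\setminus\R^{i-1}$, taking $b_i\in A$ whenever possible. The $b_i$ lying in $A$ form a basis of $A$. Let $\rho$ be the linear map that fixes these and sends the other $b_i$ to zero. It is an upper triangular projection onto $A$. Its lower right block $\rho_i$ is a projection onto $A_i$, and $(\rho v)_{\ge i}=\rho_iv_{\ge i}$. The linear form $r_i(v)=(v-\rho v)_i$ depends only on $v_{\ge i}$ and vanishes on $A_i$.

Let $Z\in W_X$, let $Y\in\C_\lambda$ be a nearest point, let $\delta=\|Z-Y\|$, and let $V$ represent $Y$. The constants below do not depend on $Z$ or $V$. Since $r_i^\top Z_ir_i=0$,
\begin{equation}\label{eq:res}
\sum_{v\in V,\ v_i>0}\frac{v_1r_i(v)^2}{v_i}=r_i^\top M_i(V)r_i\le\lambda\,r_i^\top Y_ir_i=O(\delta).
\end{equation}

We first truncate the vectors of $V$ so that $\rho$ changes each coordinate by a small relative amount. Let $\epsilon\in(0,1)$. If $|r_i(v)|\le\epsilon v_i$ for all $i$, put $\tilde v=v$. Otherwise, let $i$ be the first index with $|r_i(v)|>\epsilon v_i$; necessarily $v_i>0$. Let $k\le i$ be the largest index such that $k=1$ or $v_k\le\epsilon v_{k-1}$, and put
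\[
\tilde v=(v_1,\dots,v_{k-1},0,\dots,0).
\]
For $l<k$ we have $|r_l(\tilde v)|\le\epsilon v_l+O(v_k)=O(\epsilon v_l)$, and for $l\ge k$ we have $r_l(\tilde v)=0$. So in all cases
\begin{equation}\label{eq:rel}
|r_l(\tilde v)|\le c\epsilon\tilde v_l\qquad(1\le l\le n),
\end{equation}
with $c$ independent of $\epsilon$. We now fix $\epsilon$ so that $c\epsilon<1$ and $(1+c\epsilon)/(1-c\epsilon)\le\mu/\lambda$.

For a truncated vector, $M_l(v)-M_l(\tilde v)=O(v_1v_k)$ for every $l$. By the choice of $k$ and $i$,
\[
v_1v_k\le\epsilon^{-n}v_1v_i\le\epsilon^{-n-2}\,v_1r_i(v)^2/v_i .
\]
Summing and using \eqref{eq:res}, we see that the list $\tilde V$ of all $\tilde v$ satisfies
\begin{equation}\label{eq:trunc}
M_l(\tilde V)=M_l(V)+O(\delta).
\end{equation}

Next we project. Let $V'$ be the list of the vectors $w=\rho\tilde v$. By \eqref{eq:rel}, each $w$ lies in $A\cap T_\mu$ and has the same support as $\tilde v$. When $\tilde v_l>0$,
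\[
M_l(w)=\frac{w_1}{\tilde v_1}\,\frac{\tilde v_l}{w_l}\;\rho_lM_l(\tilde v)\rho_l^\top .
\]
The scalar factor lies in $[\lambda/\mu,\mu/\lambda]$, and it equals $1$ for $l=1$. Multiply \eqref{eq:cpscale} by $\rho_l$ on the left and $\rho_l^\top$ on the right, and use \eqref{eq:trunc} and $\rho_lZ_l\rho_l^\top=Z_l$. We obtain $Z_1=M_1(V')+O(\delta)$ and, as forms on $A_l$,
\[
\mu^{-1}M_l(V')-O(\delta)\,\mathrm{Id}\preceq Z_l\preceq\mu M_l(V')+O(\delta)\,\mathrm{Id}\qquad(l\ge2).
\]
Recall that $M_l(V^\circ)$ is positive definite on $A_l$ and that $\mu>1$. So, for a large constant $c'$, the tuple
\[
Z'=(M_1(V'),Z_2,\dots,Z_n)+c'\delta\,(M_1(V^\circ),\dots,M_n(V^\circ))
\]
is represented at level $\mu$ by the concatenation of $V'$ and $\sqrt{c'\delta}\,V^\circ$. Thus $Z'\in\C_\mu\cap W_X$ and $\|Z-Z'\|=O(\delta)$.
\end{proof}

\begin{theorem}\label{thm:cp}
For every $n$, the cone $\CP^n$ has a semialgebraic amenable lift.
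\end{theorem}
\begin{proof}
Theorem \ref{thm:sandwich} and Proposition \ref{prop:cp} give a semialgebraic amenable cone $\D_0$ with
\[
\cone\{vv^\top\mid v\in T_1\}\subseteq\{Y_1\mid Y\in\D_0\}\subseteq\CP^n .
\]
Let $\D$ be the product of $n!$ copies of $\D_0$, indexed by the permutation matrices $\sigma$. It is amenable by Proposition \ref{prop:known}. The sets $\sigma T_1$ cover $\R^n_+$, so the map $(Y^\sigma)_\sigma\mapsto\sum_\sigma\sigma Y_1^\sigma\sigma^\top$ sends $\D$ onto $\CP^n$.
\end{proof}

\subsection{Error bounds and duality}
The error bound of \cite[Theorem 23]{L21} now applies to the lifted form of every feasible copositive or completely positive program. We record what is obtained at the end of facial reduction.

\begin{corollary}\label{cor:eb}
Let $\K$ be $\COP^n$ or $\CP^n$, and let $(\D,\pi)$ be the lift constructed above, with ambient space $\spn\D$. Whenever \eqref{eq:feas} is feasible, there is an affine space $\mathcal H\subseteq\pi^{-1}(\mathcal L+a)$ with $\mathcal H\cap\D=\pi^{-1}(\mathcal L+a)\cap\D$ such that the following hold.
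\begin{enumerate}[label=$(\roman*)$]
\item There is $\kappa>0$ such that, for all $y$,
\[
\dist\big(\pi y,(\mathcal L+a)\cap\K\big)\le\kappa(1+\|y\|)\big(\dist(y,\D)+\dist(y,\mathcal H)\big).
\]
\item If $\alpha=\inf\{\ip cx\mid x\in(\mathcal L+a)\cap\K\}$ is finite, there is $g\in\D^*$ with $\ip c{\pi y}-\alpha=\ip gy$ for all $y\in\mathcal H$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\G$ be the smallest face of $\D$ containing the lifted feasible set, and put $\mathcal H=\pi^{-1}(\mathcal L+a)\cap\spn\G$. Then $\mathcal H$ meets $\ri\G$. By \cite[Proposition 19]{L21}, the distance from $y$ to $\mathcal H\cap\D$ is bounded by an expression as in $(i)$. Applying $\pi$ gives $(i)$. Conic duality under Slater's condition gives $(ii)$ with $g\in\G^*$. Since $\G^*=\D^*+\G^\perp$ and $\mathcal H\subseteq\spn\G$, we may take $g\in\D^*$.
\end{proof}

For $n\ge5$, both conclusions fail if $\K$ is used as its own lift. To see this, let $\mathcal L+a$ be the span of a face $\F$ with $\F^*\neq\K^*+\F^\perp$.

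\section{A nice cone without amenable lifts}\label{sec:nice}
\begin{theorem}\label{thm:nice}
For each odd $m\ge3$ there is a nice semialgebraic cone $\K\subseteq\Sym_+^{m+2}$ with the following property. Every lift $\D$ of $\K$ has a face $\G$, a constant $c>0$ and a bounded family of points $w_\tau\in\spn\G$ such that
\[
\dist(w_\tau,\D)=O(\tau^m)\quad\text{and}\quad\dist(w_\tau,\G)\ge c\tau^2\qquad\text{as }\tau\downarrow0 .
\]
In particular, $\K$ has no amenable lift.
\end{theorem}

So at the face $\G$, even a H\"olderian version of \eqref{eq:am} fails for every exponent above $2/m$.

\subsection{Construction and niceness}
Let $\Delta$ be the closed unit disc in $\R^2$. For $p\in\Delta$ put
\[
z(p)=(1,p_1,\dots,p_1^{m-1},p_2,p_2^2-p_1^m),\qquad v(p)=z(p)z(p)^\top/\|z(p)\|^2 .
\]
Let $\Sigma=\{Y\in\Sym^{m+2}_+\mid\tr Y=1\}$ and $M=\conv v(\Delta)\subseteq\Sigma$. The compact convex sets $B_\theta=(1-\theta)M+\theta\Sigma$ increase with $\theta\in[0,1]$. Put $\Omega=\bigcup_{\theta<1/2}B_\theta$.

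Apply Lemma \ref{lem:exp} to $g(Y,t)=\dist(Y,B_{1/2-t})$ for $Y\in\Sigma\setminus\Omega$, and let $L$ be the resulting exponent. Define
\[
h_\theta(Y)=\frac{\dist(Y,B_\theta)}{(1/2-\theta)^L}+\|Y\|^2,\qquad
B=\{Y\in\Sigma\mid h_\theta(Y)\le2\text{ for all }\theta\in[0,1/2)\}.
\]
The set $B$ is compact, convex and semialgebraic. It contains $M$, and the choice of $L$ gives $B\subseteq\Omega$. We take $\K=\cone B$.

\begin{proposition}\label{prop:isnice}
The cone $\K$ is nice.
\end{proposition}
\begin{proof}
Let $\F$ be a nonzero face and let $\ell\in\F^*$. We must show that $\ell\in\K^*+\F^\perp$. After subtracting a nonnegative multiple of the trace, we may assume that $\ell$ vanishes at some $Y\in\F\cap B$.

Choose $\theta_0<\theta_1<1/2$ with $Y\in B_{\theta_0}$. For small $\epsilon>0$ we have $(1-\epsilon)Y+\epsilon\Sigma\subseteq B_{\theta_1}$. Let $S$ be the subset of $\Sigma$ defined by the constraints $h_\theta\le2$ with $\theta\le\theta_1$. The omitted constraints hold on $B_{\theta_1}$, so
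\[
(1-\epsilon)Y+\epsilon S\subseteq B\subseteq S .
\]
The function $\sup_{\theta\le\theta_1}h_\theta$ is finite and strictly convex. Hence $\cone S$ is the intersection of $\Sym^{m+2}_+$ with a strictly convex cone, and it is nice by Proposition \ref{prop:known}.

The set $F'=\{Z\in S\mid(1-\epsilon)Y+\epsilon Z\in\F\}$ is a face of $S$ containing $\F\cap B$. Since $\ell(Y)=0$, we have $\ell\ge0$ on $F'$. Therefore $\ell\in(\cone S)^*+F'^\perp\subseteq\K^*+\F^\perp$.
\end{proof}

\subsection{The obstruction}
Let $\gamma(t)=(t^2,t^m)$. Fix $a$ in the interior of $\Delta$. The polynomial $(p_2-a_2)^2-(p_1-a_1)^m$ has the form $\ip{c_a}{z(p)}$, and its zero set is the cuspidal curve $a+\gamma(\R)$. Thus
\[
\F_a=\{Y\in\K\mid c_a^\top Yc_a=0\}
\]
is a face of $\K$ that contains $v(p)$ for all $p\in\Delta$ on this curve. Put $a_\tau=a-(\tau,0)$.

\begin{lemma}\label{lem:far}
There is $c>0$ such that $\dist(v(a_\tau),\F_a)\ge c\tau^2$ for all small $\tau>0$.
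\end{lemma}
\begin{proof}
Write $p_1-a_1+\tau=\ip{g_\tau}{z(p)}$. The vectors $g_\tau$ stay bounded, and $g_\tau^\top v(a_\tau)g_\tau=0$.

Any $Y\in\F_a\cap B$ lies in $B_{1/2}$, so $Y=(Y'+Y'')/2$ with $Y'\in M$ and $Y''\in\Sigma$. Then $c_a^\top Y'c_a=0$. So $Y'$ is a convex combination of matrices $v(p)$ with $p\in\Delta$ on the curve, and there $p_1\ge a_1$. It follows that
\[
g_\tau^\top Yg_\tau\ge\frac{\tau^2\tr Y}{2\max_\Delta\|z\|^2},\qquad\forall Y\in\F_a .
\]
Since $\tr Y\ge1/2$ for all $Y$ within a fixed distance of $v(a_\tau)$, the claim follows.
\end{proof}

On the other hand, a smooth function vanishing on the curve is $O(\tau^m)$ at $a_\tau$. For a semialgebraic lift, we could exploit this by taking a section that is smooth near $a$. An arbitrary lift need not have such a section. The next lemma, proved in Appendix \ref{app}, provides a smooth family of subspaces in its place. Recall that a set is \emph{residual} if it contains a countable intersection of dense open sets.

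\begin{lemma}\label{lem:smooth}
Let $s:\R^2\to\R^d$ be continuous at every point of a residual set $X$. There are a dense open set $O\subseteq\R^2$, a residual set $A\subseteq\R^2$ and a map $\Pi$ of class $C^m$ from $O$ to the orthogonal projectors of $\R^d$ such that
\begin{enumerate}[label=$(\roman*)$]
\item $\Pi(p)s(p)=s(p)$ for all $p\in O\cap X$;
\item $\ran\Pi(a+\gamma(t))\subseteq\spn s(a+\gamma(\R))$ whenever $a\in A$ and $a+\gamma(t)\in O$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:nice}]
Niceness is Proposition \ref{prop:isnice}. Let $(\D,\pi)$ be a lift of $\K$. For $p\in\Delta$, let $s(p)$ be the point of least norm in $\D\cap\pi^{-1}(v(p))$, and put $s=0$ outside $\Delta$. As $\D$ is closed, $\|s\|$ is lower semicontinuous on $\Delta$. So it is continuous at a residual set of points of the interior of $\Delta$. At these points $s$ is continuous too, because the point of least norm is unique. Hence Lemma \ref{lem:smooth} applies.

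Choose $a\in A\cap O\cap X$ in the interior of $\Delta$. Let $\G=\D\cap\pi^{-1}(\F_a)$, which is a face of $\D$ containing $s(a+\gamma(\R))$. Let $E$ be the orthogonal projector onto $\G^\perp$. The matrix function $\Psi(h)=E\,\Pi(a+h)$ is $C^m$ near $0$. By $(ii)$, and because $m$ is odd,
\[
\Psi(t^2,t^m)=\Psi(t^2,-t^m)=0\qquad\text{for small }t.
\]
Taylor's formula in the second variable gives $\Psi(t^2,0)=O(t^{2m})$. So the Taylor polynomial of order $m-1$ of $\Psi(\cdot,0)$ at $0$ vanishes, and
\[
E\,\Pi(a_\tau)=\Psi(-\tau,0)=O(\tau^m).
\]

The map $s$ is bounded near $a$. For small $\tau$, approach $a_\tau$ by points of $X$ and let $y_\tau$ be a limit point of the values of $s$. The $y_\tau$ are bounded, and
\[
y_\tau\in\D,\qquad\pi y_\tau=v(a_\tau),\qquad\Pi(a_\tau)y_\tau=y_\tau .
\]
Put $w_\tau=y_\tau-Ey_\tau\in\spn\G$. Then $\dist(w_\tau,\D)\le\|E\,\Pi(a_\tau)y_\tau\|=O(\tau^m)$. Finally, Lemma \ref{lem:far} gives
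\[
\|\pi\|\dist(w_\tau,\G)\ge\dist(\pi w_\tau,\F_a)\ge c\tau^2-O(\tau^m).\qedhere
\]
\end{proof}

\section{Conclusion and open problems}\label{sec:conc}
The failure of amenability in $\COP^n$ and $\CP^n$ can be repaired by adding variables. For other cones it cannot, even when they are nice. To obtain an amenable lift, it is enough to record the faces in a spectrahedral cone and to prove the error bound with a margin. Several questions remain.
\begin{enumerate}
\item Our lifts have dimension at least exponential in $n$, and they carry no claim of computational tractability. Do $\COP^n$ and $\CP^n$ have amenable lifts of polynomial dimension?
\item Theorem \ref{thm:sandwich} rests on a semialgebraic stratification and gives no explicit facial residual functions. Are $\COP^n$ and $\CP^n$ images of linear sections of amenable cones whose facial residual functions are of square root type, like those of symmetric cones?
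\item If a semialgebraic cone has an amenable lift, must it have a semialgebraic amenable lift?
\end{enumerate}

\appendix
\section{Proof of Lemma \ref{lem:smooth}}\label{app}
We first construct a continuous family of subspaces and then raise its regularity by averaging. Bootstrap arguments of this kind are familiar in the theory of functional equations \cite{Ja05}.

\subsubsection*{Tools}
Let $Z\subseteq\R^2$ be residual. The Kuratowski--Ulam theorem \cite[Chapter 15]{Ox80} gives the following.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} For all $a$ in a residual set, $\{t\mid a+\gamma(t)\in Z\}$ and $\{t\mid a-\gamma(t)\in Z\}$ are dense in $\R$.
\item\label{B2} For \emph{every} $p\in\R^2$ there is a dense set of $t$ for which $\{t'\mid p-\gamma(t)+\gamma(t')\in Z\}$ is dense in $\R$.
\end{enumerate}
For \ref{B2}, note that $(t,t')\mapsto\gamma(t')-\gamma(t)$ is a local diffeomorphism wherever $tt'(t-t')\ne0$.

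We also use two facts about the Sobolev spaces $H^\sigma$, $\sigma\ge0$.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} Let $\phi\in C_c^\infty(\R\setminus\{0\})$. The curvature of $\gamma$ is nonzero for $t\ne0$, so the image of $\phi\,dt$ under $\gamma$ has Fourier transform $O(|\xi|^{-1/2})$ \cite[Chapter VIII]{St93}. Hence, if $u$ is $H^\sigma_{\rm loc}$ near $p_0\pm\gamma(\operatorname{supp}\phi)$, then $p\mapsto\int u(p\pm\gamma(t))\phi(t)\,dt$ is $H^{\sigma+1/2}_{\rm loc}$ near $p_0$.
\item\label{S2} A smooth function of a bounded vector valued $H^\sigma_{\rm loc}$ function is $H^\sigma_{\rm loc}$ \cite[Chapter 13]{Ta11}. In particular, if a symmetric matrix function is continuous, of constant rank and $H^\sigma_{\rm loc}$, then the orthogonal projector onto its kernel is continuous and $H^\sigma_{\rm loc}$.
\end{enumerate}

\subsubsection*{A continuous family of subspaces}
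Let $A_0$ be the set of $a$ for which $\{t\mid a+\gamma(t)\in X\}$ is dense. It is residual by \ref{B1}. By \ref{B2},
\begin{equation}\label{eq:dense}
\{t\mid p-\gamma(t)\in A_0\}\text{ is dense for every }p\in\R^2 .
\end{equation}
For $a\in A_0$ define
\[
W(a)=\spn\{s(a+\gamma(t))\mid a+\gamma(t)\in X\}.
\]
Suppose that $a_i\to a$ in $A_0$ and $a+\gamma(t)\in X$. We can choose $t_i\to t$ with $a_i+\gamma(t_i)\in X$, and then $s(a_i+\gamma(t_i))\to s(a+\gamma(t))$. So every vector of $W(a)$ is a limit of vectors of $W(a_i)$. In particular, $\dim W$ is lower semicontinuous on $A_0$. It is therefore locally constant on a dense, relatively open subset $A$ of $A_0$. The set $A$ is residual, and $W$ is continuous on $A$.

For every $p\in\R^2$ define
\[
S(p)=\bigcap\{W(p-\gamma(t))\mid p-\gamma(t)\in A\},
\]
an empty intersection being $\R^d$. Let $\Pi(p)$ be the orthogonal projector onto $S(p)$. Properties $(i)$ and $(ii)$ are immediate, so it remains to find a dense open set on which $\Pi$ is $C^m$.

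The map $S$ has closed graph. Indeed, let $p_i\to p$, let $y_i\in S(p_i)$ converge to $y$, and let $p-\gamma(t)\in A$. By \eqref{eq:dense}, there are $t_i\to t$ with $p_i-\gamma(t_i)\in A_0$. These points eventually lie in $A$, and then $y_i\in W(p_i-\gamma(t_i))$. Continuity of $W$ gives $y\in W(p-\gamma(t))$. It follows that $\dim S$ is upper semicontinuous. So it is locally constant on a dense open set $O_0$, and $\Pi$ is continuous on $O_0$.

\subsubsection*{Raising the regularity}
We show by induction that for each integer $j\ge0$ there is a dense open set $O_j\subseteq O_0$ on which $\Pi$ is $H^j_{\rm loc}$. The case $j=0$ has just been settled. Assume that $O_j$ is given.

\emph{From $S$ to $W$.} Let $a_0\in A$ be such that $\{t\mid a_0+\gamma(t)\in O_j\cap X\}$ is dense. These points form a residual set by \ref{B1}. As $s$ is continuous at the points of $X$, the space $W(a_0)$ is spanned by finitely many vectors $s(a_0+\gamma(t_i))$ with $t_i\ne0$ and $a_0+\gamma(t_i)\in O_j\cap X$. Choose $\phi\ge0$ in $C_c^\infty(\R\setminus\{0\})$, positive at each $t_i$, with $a_0+\gamma(\operatorname{supp}\phi)\subseteq O_j$. Near $a_0$, the matrix
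\[
G(a)=\int\Pi(a+\gamma(t))\phi(t)\,dt
\]
is continuous, and it is $H^{j+1/2}_{\rm loc}$ by \ref{S1}. Its range is the sum of the spaces $S(a+\gamma(t))$ with $\phi(t)>0$. Thus $\ran G(a)\subseteq W(a)$ for $a\in A$, with equality at $a_0$.

Rank is lower semicontinuous, $\dim W$ is locally constant on $A$, and $A$ is dense. So near $a_0$ the rank of $G$ is constant, and $\ran G=W$ on $A$. By \ref{S2}, the projector onto $W(a)^\perp$ extends to a continuous $H_{\rm loc}^{j+1/2}$ function near $a_0$. These extensions agree on overlaps because $A$ is dense. We obtain a dense open set $O'$ with $O'\cap A_0\subseteq A$, and a continuous $H^{j+1/2}_{\rm loc}$ projector $\Theta$ on $O'$ with $\ker\Theta=W$ on $O'\cap A_0$.

\emph{From $W$ to $S$.} Let $p_0\in O_j$ be such that $\{t\mid p_0-\gamma(t)\in O'\cap A\}$ is dense. Again these points form a residual set. As $W$ is continuous on $A$, the space $S(p_0)$ is the intersection of finitely many spaces $W(p_0-\gamma(t_i))$ with $t_i\ne0$ and $p_0-\gamma(t_i)\in O'\cap A$. Choose $\phi$ as before, now with $p_0-\gamma(\operatorname{supp}\phi)\subseteq O'$. Near $p_0$, the matrix
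\[
G'(p)=\int\Theta(p-\gamma(t))\phi(t)\,dt
\]
is continuous and $H^{j+1}_{\rm loc}$. By \eqref{eq:dense} and the continuity of $\Theta$, the integrand annihilates $S(p)$. So $S(p)\subseteq\ker G'(p)$, with equality at $p_0$. Since $\dim\ker G'$ is upper semicontinuous and $\dim S$ is locally constant, equality holds near $p_0$. By \ref{S2}, $\Pi$ is $H^{j+1}_{\rm loc}$ near $p_0$. The union of these neighbourhoods serves as $O_{j+1}$.

Finally, $H^{m+2}_{\rm loc}\subseteq C^m$ in the plane, so we may take $O=O_{m+2}$.\qed

\end{document}
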